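# The optimal approximation ratio for weakly k-submodular maximization with matroid constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The diminishing-return (DR) ratio measures how far a monotone k-dimensional set function is from being k-submodular. Under a matroid constraint, the greedy algorithm achieves ratio λ/(1+λ) when the DR ratio is at least λ. This paper shows that, for every fixed k ≥ 1 and λ ∈ (0,1], the optimal ratio with polynomially many value queries is

$$\rho(\lambda,k)=\min\Big\{1-e^{-\lambda},\ \frac{\lambda k}{\lambda k+k-1}\Big\}.$$

Given λ, a randomized algorithm comes arbitrarily close to this ratio in expectation on every matroid. It queries only feasible solutions, and for fixed λ and accuracy it uses a logarithmic factor more queries than greedy. Any constant improvement requires exponentially many queries, even under a total size constraint. The same formula, with λ = α(1−ε)/(1+ε), is the exact threshold for functions whose marginal gains are within a factor 1±ε of those of a monotone function with DR ratio at least α. When the error is in the values instead, the ratio ρ(α,k) is retained up to an additive O(εB), where B is the rank.

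**Key words:** k-submodular function, diminishing-return ratio, matroid, Poisson process, inapproximability

## 0 Introduction

Many allocation problems involve two decisions at once. In sensor placement, for example, one chooses the locations to equip and one of k sensor types for each of them. A matroid describes the admissible sets of locations, and a k-submodular function describes the value of an assignment. In applications, diminishing returns often hold only up to a factor, and marginal gains are measured with error.

Each decision is an obstacle to approximation by itself. Selecting the elements is hard even when their labels do not matter. Selecting the labels is hard even when all elements may be used. Both obstacles grow as the DR ratio decreases, and one might expect their losses to compound.

We prove that they do not. For every DR ratio and every number of labels, the optimal ratio under a matroid constraint is the smaller of two bounds, one from each obstacle. In particular, with DR ratio λ, the problem with up to 2/λ labels is exactly as approximable as the problem with one label.

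## 1 Related work

For monotone submodular functions under a matroid constraint, Calinescu et al. [2] obtained the ratio 1−1/e, matching the oracle bound of Nemhauser and Wolsey [3]. For monotone k-submodular functions without constraints, Ward and Živný [4] obtained 1/2 and Iwata et al. [5] obtained k/(2k−1). Chen [6] recently proved that the latter is optimal. Sakaue [7] obtained 1/2 under a matroid constraint.

For k = 1 and DR ratio λ, Gong et al. [8] combined continuous greedy with a lossy rounding. Lu et al. [9] reached 1−e^{−λ} by local search. Fu et al. [10] reached the same ratio through the Poisson exchange process of Ganz Rozenman et al. [11]. Harshaw et al. [12] proved an oracle bound of this form for the larger class defined by the submodularity ratio.

Horel and Singer [13] studied relative errors in the values of a submodular function. Zheng et al. [14] treated errors in the values and in the marginal gains of k-submodular functions. The starting point of this paper is the work of Jiang et al. [1], who combined both error models with a DR ratio α and a matroid of rank B. Their greedy ratios are

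$$\frac{(1-\varepsilon)^2\alpha}{(1+\varepsilon)[2\varepsilon B+(1-\varepsilon)(\alpha+1)]}\qquad\text{and}\qquad\frac{(1-\varepsilon)\alpha}{1+\varepsilon+\alpha-\varepsilon\alpha}$$

for errors in values and in marginal gains, respectively. The second equals λ/(1+λ) with λ = α(1−ε)/(1+ε). To our knowledge, it is the best previous guarantee for k ≥ 2 and λ < 1.

Continuous methods for k-submodular functions, such as that of Aggarwal [15], optimize the multilinear extension and then round without loss. Lossless rounding is impossible for every λ < 1. To see this, take a rank-one matroid on two elements, give each singleton value λ, and give the pair value 1+λ. The extension at (1/2,1/2) equals (1+3λ)/4, which exceeds the optimum λ.

In this paper we attain ρ(λ,k) without such a rounding step (Theorem 1), show that the algorithm tolerates small errors in values (Theorem 2), and prove that the ratio is optimal (Theorem 3). Several ingredients come from earlier work:

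- The Poisson base exchange is from Ref. [11]. It has been combined with online learning for k = 1 in Refs. [10,16].
- Overwriting an optimal labeling by the algorithm's labels is the method of Refs. [4,5].
- Reducing approximation to online linear optimization follows Refs. [15,17], and our update rule is a variant of that in Ref. [18].
- One of our two hard families is built from Chen's [6].

The main new ingredient is an exchange process in which each element has its own logistic weight and is relabeled at a matching rate. This cancels the cost of all removals exactly, for every function. It also lets elements of large fractional mass act early enough to pay for their label conflicts.

Section 2 gives the definitions. Section 3 presents the algorithms and their analysis. Section 4 proves optimality, and Section 5 concludes.

## 2 Preliminaries

Let G be a ground set of size n. A *labeling* is a vector w ∈ {0,1,…,k}^G, with support supp(w) = {u : w(u) ≠ 0}. We identify w with the set of pairs (u,w(u)) for u ∈ supp(w), and write **1**_w ∈ ℝ^{G×[k]} for its indicator vector. The relation w ⪯ v is inclusion of these sets. The labeling w^{−a} is obtained from w by setting coordinate a to 0. For w(u) = 0 and i ∈ [k], put

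$$\Delta_{u,i}f(w)=f(w+(u,i))-f(w).$$

A function is *monotone* if all these marginal gains are nonnegative. All objective functions vanish at the empty labeling **0**.

**Definition 1: α-weakly k-submodular function.** Let α ∈ (0,1]. A monotone function h is α-weakly k-submodular if

$$\Delta_{u,i}h(w)\ge\alpha\,\Delta_{u,i}h(v)\quad\text{for all } w\preceq v,\ u\notin\operatorname{supp}(v),\ i\in[k].$$

Thus α is a lower bound on the DR ratio. For α = 1 these are exactly the monotone k-submodular functions [4].

**Definition 2: error models [1].** Let 0 ≤ ε < 1. A function H is *ε-A-α-WS* if some α-weakly k-submodular h satisfies (1−ε)h ≤ H ≤ (1+ε)h. It is *ε-A-α-WDR* if some α-weakly k-submodular h satisfies

$$(1-\varepsilon)\Delta_{u,i}h(w)\le\Delta_{u,i}H(w)\le(1+\varepsilon)\Delta_{u,i}h(w)$$

for all marginal gains.

**Definition 3: matroid constraint.** We are given a matroid on G of rank B ≥ 1 through an independence oracle. We assume that it has no loops. A labeling is *feasible* if its support is independent, and OPT(f) is the largest value of f on a feasible labeling. A uniform matroid is called a *total size constraint*.

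Let 𝒟(λ) be the class of functions H for which some monotone k-submodular h₀ satisfies λΔh₀ ≤ ΔH ≤ Δh₀ for all marginal gains. The next lemma places the ε-A-α-WDR functions between this class and the λ-weakly k-submodular functions.

**Lemma 1:** Let λ = α(1−ε)/(1+ε).

(a) Every ε-A-α-WDR function is λ-weakly k-submodular.

(b) Every function in 𝒟(λ) is ε-A-α-WDR.

**Proof.** (a) The marginal gains of H are nonnegative. For w ⪯ v,

$$\Delta_{u,i}H(w)\ge(1-\varepsilon)\Delta_{u,i}h(w)\ge(1-\varepsilon)\alpha\Delta_{u,i}h(v)\ge\lambda\Delta_{u,i}H(v).$$

(b) Choose s ∈ [0,1] with s+(1−s)λ = α, and put h₁ = sh₀+(1−s)H. Then αΔh₀ ≤ Δh₁ ≤ Δh₀, so h₁ is α-weakly k-submodular. Moreover,

$$\Delta H\le\Delta h_1\le\Big(\frac s\lambda+1-s\Big)\Delta H=\frac{1+\varepsilon}{1-\varepsilon}\,\Delta H.$$

Hence h = h₁/(1+ε) satisfies Definition 2. ∎

**Lemma 2 (Brualdi [19]):** For any bases C and A there is a bijection π_{C,A}: C → A that fixes C∩A pointwise and is such that A − π_{C,A}(u) + u is a base for every u ∈ C.

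Such a bijection is found by bipartite matching, and we fix a deterministic choice for each pair of bases.

Let P be the convex hull of the vectors **1**_w for which supp(w) is a base. This is the base polytope of the matroid obtained by replacing each element with k parallel copies. Each q ∈ P has coordinate sum B and can be decomposed into vertices in polynomial time [20]. Define

$$D(z\,\|\,q)=\sum_{u,i}\Big(z_{u,i}\ln\frac{z_{u,i}}{q_{u,i}}-z_{u,i}+q_{u,i}\Big)\ge0.$$

For a positive vector q̃, the minimizer q′ of D(· ‖ q̃) over P can be computed in polynomial time [21]. It is positive and satisfies the Pythagorean inequality [18]

$$D(z\,\|\,q')\le D(z\,\|\,\tilde q)\quad\text{for all }z\in P.\tag{1}$$

Running times count real arithmetic, elementary functions and random sampling at unit cost.

## 3 Exchange algorithm and analysis

### 3.1 Algorithms

Let f be λ-weakly k-submodular. Put κ = 1−1/k, so that ρ = ρ(λ,k) = min{1−e^{−λ}, λ/(λ+κ)}, and put Λ = 1/ρ. For t ∈ [0,1] define

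$$N(t)=\frac{e^\lambda-e^{\lambda t}}{e^\lambda-1},\qquad \nu(t)=-N'(t)=\frac{\lambda e^{\lambda t}}{e^\lambda-1},\qquad K(t)=\lambda\big(\Lambda-N(t)\big).$$

The function N is concave and decreases from 1 to 0, so N(t) ≥ 1−t. Also 0 < ν ≤ 2 and K > 0.

Fix a positive vector q ∈ P and put m_u = Σ_i q_{u,i} ∈ (0,1]. A decomposition of q into vertices gives a distribution μ on bases with Pr_{C∼μ}[u ∈ C] = m_u. For t ∈ (0,1] define

$$\theta_u(t)=\frac{t}{1-m_u+m_ut},\qquad r_u(t)=\frac{m_u\theta_u(t)}{t},\qquad p_{u,i}(t)=\frac1{Z_u(t)}\cdot\frac{q_{u,i}}{K(t)+N(t)q_{u,i}},$$

where Z_u(t) is chosen so that Σ_i p_{u,i}(t) = 1. We have 0 < θ_u ≤ 1 and θ_u(1) = 1. Differentiation gives the logistic equation

$$\theta_u'=\frac{\theta_u(1-m_u\theta_u)}{t}.\tag{2}$$

Algorithm 1 turns q into a feasible labeling without evaluating f.

**Algorithm 1  Exchange process**

Input: a positive q ∈ P and a starting time τ ∈ (0,1).

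1. Let A be any base, and let w ← **0**.
2. At each arrival time t of a Poisson process on (τ,1] with intensity B/t:
   - Draw C ∼ μ, draw u uniformly from C, and put a = π_{C,A}(u).
   - If w(u) = 0, accept. Otherwise accept with probability 1−θ_u(t).
   - On acceptance, set A ← A−a+u and w(a) ← 0. Then draw i with probability p_{u,i}(t) and set w(u) ← i.
3. Return w.

The set A is always a base containing supp(w). If u ∈ A then a = u, and an accepted step only gives u a fresh label.

Let (A_t,w_t) be the state at time t. Given this state, we draw the following objects independently.

- The *thinned labeling* R_t keeps each pair (u,w_t(u)) of w_t independently with probability θ_u(t).
- The *partner* of u ∈ G is a_u = π_{C,A_t}(u), where C is drawn from μ conditioned on u ∈ C.

Note that R_τ = **0** and that R_1 is the output w_1. Define

$$W_{u,i}(t)=\mathbb E\big[\mathbf 1\{R_t(u)=0\}\,\Delta_{u,i}f(R_t^{-a_u})\big],\qquad c_{u,i}(t)=\frac{\nu+Nr_u(1-p_{u,i})}{\lambda},$$

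$$g_{u,i}(q)=\int_\tau^1c_{u,i}(t)\,W_{u,i}(t)\,dt.\tag{3}$$

All these quantities are nonnegative. Algorithm 2 uses g(q) as a direction in which to improve q.

**Algorithm 2  Maximization of a λ-weakly k-submodular function**

Input: f, the matroid, λ, and an accuracy δ ∈ (0,1).

1. Put τ = δ/5, L = ln(1/τ), V = max_{u,i} f(**0**+(u,i))/λ, Γ = 3LV/λ, and T = ⌈3LB ln(2nk)/(λτ)²⌉. If V = 0, return **0**.
2. For each pair (u,i), choose a vertex of P containing it. Let q^{(1)} be the average of these nk vertices.
3. For s = 1,…,T:
   - Run Algorithm 1 on q^{(s)} and τ, and call the output w^{(s)}.
   - Independently draw t ∈ [τ,1] with density 1/(Lt). From the state of this run at time t, draw R_t and the partners a_u.
   - For all (u,i), put $\hat g^{(s)}_{u,i}=Lt\,c_{u,i}(t)\,\mathbf 1\{R_t(u)=0\}\,\Delta_{u,i}f(R_t^{-a_u})$.
   - Put $\tilde q_{u,i}=q^{(s)}_{u,i}\big(1+\tau\hat g^{(s)}_{u,i}/\Gamma\big)$, and let q^{(s+1)} minimize D(· ‖ q̃) over P.
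4. Return the best of w^{(1)},…,w^{(T)}.

The labelings queried for the pair (u,i) have support in the base A_t−a_u+u. Hence all queries are feasible.

### 3.2 Analysis of the exchange process

The first lemma shows that, in expectation, R_t behaves as if it only ever gained labels. It assumes nothing about the function, which is why the lack of submodularity causes no loss here.

**Lemma 3:** For every real function φ on labelings,

$$\frac{d}{dt}\mathbb E\varphi(R_t)=\sum_{u,i}r_u\,p_{u,i}\;\mathbb E\big[\mathbf 1\{R_t(u)=0\}\,\Delta_{u,i}\varphi(R_t^{-a_u})\big].\tag{4}$$

**Proof.** Let φ̄(t,w) be the expectation of φ(R_t) given w_t = w. The state is a finite Markov chain with continuous rates on [τ,1]. By the forward equation, the left side of (4) is the expectation, over the state, of ∂_tφ̄ plus the rate-weighted changes of φ̄ at jumps. Fix a state (A,w). All expectations below are conditional on it.

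For a ∈ supp(w), put J_a = E Δ_{a,w(a)}φ(R_t^{−a}). The function φ̄ is affine in θ_a with slope J_a, so

$$\partial_t\bar\varphi=\sum_{a\in\operatorname{supp}(w)}\theta_a'J_a.\tag{5}$$

Each pair (C,u) with u ∈ C is proposed at rate μ(C)/t. We split an accepted step into two parts, clearing a and labeling u.

Clearing a changes φ̄ by −θ_aJ_a if a ∈ supp(w), and by 0 otherwise. Fix a ∈ supp(w). For each base C, exactly one u ∈ C has π_{C,A}(u) = a. If a ∈ C, then u = a and the step is accepted with probability 1−θ_a. If a ∉ C, then u ∉ A and the step is always accepted. So a is cleared at rate

$$\frac{m_a(1-\theta_a)+(1-m_a)}{t}=\frac{1-m_a\theta_a}{t}.$$

By (2), the clearings contribute exactly the negative of (5).

After a is cleared, coordinate u is empty. Giving it label i changes φ̄ by θ_u E Δ_{u,i}φ(R_t^{−a}). The element u is proposed at rate m_u/t, and the element cleared for it has the law of a_u. The acceptance probability equals Pr[R_t(u) = 0]. Hence the labelings contribute

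$$\sum_{u,i}\frac{m_u\theta_u}{t}\,p_{u,i}\,\Pr[R_t(u)=0]\;\mathbb E\,\Delta_{u,i}\varphi(R_t^{-a_u}).$$

Finally, the event R_t(u) = 0 is independent of R_t^{−a_u}. Indeed, if u ∈ A then a_u = u, and if u ∉ A then the event is certain. Averaging over the state gives (4). ∎

The next lemma is where the two terms of ρ enter. One handles m_u = 0 and the other handles m_u = 1. With our choice of θ_u, the sufficient condition is affine in m_u, so intermediate masses cost nothing more.

**Lemma 4:** For all u, i and t,

$$q_{u,i}\,c_{u,i}\le(\Lambda-N)\,r_u\,p_{u,i}.\tag{6}$$

**Proof.** We first show that

$$K\ge\nu\qquad\text{and}\qquad K\ge t\nu+\kappa N.\tag{7}$$

Put Λ₀ = 1/(1−e^{−λ}). Since Λ ≥ Λ₀ and λ(Λ₀−N) = ν, the first inequality holds. Since λΛ ≥ λ+κ,

$$K-\kappa N=\lambda\Lambda-(\lambda+\kappa)N\ge\lambda\Lambda(1-N)\ge\lambda\Lambda_0(1-N)=\nu\,\frac{1-e^{-\lambda t}}{1-e^{-\lambda}}\ge t\nu.$$

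The last step uses the concavity of 1−e^{−λt}. This proves (7).

Now omit the index u. Multiplying (6) by λ and rearranging gives the equivalent inequality

$$q_i(\nu+Nr)\le r\,p_i\,(K+Nq_i)=\frac{r\,q_i}{Z}.$$

It therefore suffices to prove 1/Z ≥ ν/r+N. The map z ↦ z/(K+Nz) is concave, so Jensen's inequality gives Z ≤ m/(K+Nm/k). Also m/r = 1−m+mt. Thus it suffices that

$$K+\frac{Nm}{k}\ge\nu(1-m+mt)+Nm,$$

that is, K ≥ (1−m)ν+m(tν+κN). This is a convex combination of the inequalities in (7). ∎

**Lemma 5:** The output w_1 of Algorithm 1 satisfies, for every labeling o,

$$(1-\tau)f(o)\le\Lambda\,\mathbb Ef(w_1)+\langle g(q),\mathbf 1_o-q\rangle,\tag{8}$$

$$\langle g(q),q\rangle\le\Lambda\,\mathbb Ef(w_1).\tag{9}$$

**Proof.** Let z◁o be the labeling that agrees with z on supp(z) and with o elsewhere. Put f_o(z) = f(z◁o), F(t) = E f(R_t), and F_o(t) = E f_o(R_t).

Lemma 3 with φ = f gives F′ = Σ r_u p_{u,i}W_{u,i} ≥ 0. By Lemma 4,

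$$(\Lambda-N)F'\ge\sum_{u,i}q_{u,i}\,c_{u,i}\,W_{u,i}.\tag{10}$$

Integrating, and using N ≥ 0 and F(τ) = 0, gives (9).

Next we bound the marginal gains of f_o. Let z(u) = 0. If o(u) = 0, then Δ_{u,i}f_o(z) ≥ 0 by monotonicity. If o(u) = i, then Δ_{u,i}f_o(z) = 0. If o(u) = j ∉ {0,i}, put z′ = (z◁o)^{−u}. Then z ⪯ z′, and

$$\Delta_{u,i}f_o(z)=\Delta_{u,i}f(z')-\Delta_{u,j}f(z')\ge-\frac1\lambda\Delta_{u,j}f(z).$$

Lemma 3 with φ = f_o therefore gives

$$F_o'\ge-\frac1\lambda\sum_{(u,j)\in o}r_u(1-p_{u,j})\,W_{u,j}.\tag{11}$$

The labeling R_t◁o is obtained from R_t by adding, one at a time, the pairs (u,j) ∈ o with R_t(u) = 0. Each pair is added to a labeling that extends R_t^{−a_u}, so its gain is at most Δ_{u,j}f(R_t^{−a_u})/λ. Taking expectations,

$$F_o-F\le\frac1\lambda\sum_{(u,j)\in o}W_{u,j}.\tag{12}$$

Consider the potential U = (Λ−N)F+NF_o. By (10), (11) and (12),

$$U'=(\Lambda-N)F'+NF_o'-\nu(F_o-F)\ge\sum_{u,i}q_{u,i}c_{u,i}W_{u,i}-\sum_{(u,j)\in o}c_{u,j}W_{u,j}.$$

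At the endpoints, U(τ) = N(τ)f(o) ≥ (1−τ)f(o) and U(1) = Λ E f(w_1). Integrating over [τ,1] gives (8). ∎

### 3.3 Approximation guarantees

**Theorem 1:** Let k ≥ 1, λ ∈ (0,1] and δ ∈ (0,1). For every λ-weakly k-submodular function f and every matroid, Algorithm 2 returns a feasible labeling w with

$$\mathbb Ef(w)\ge(1-\delta)\,\rho(\lambda,k)\,\mathrm{OPT}(f).$$

It makes O(nkB λ^{−2}δ^{−2} log(2nk) log(2/δ)) value queries, all at feasible labelings. Its expected running time is polynomial in n, k, 1/λ and 1/δ. In particular, the guarantee holds for every ε-A-α-WDR function with λ = α(1−ε)/(1+ε).

**Proof.** By monotonicity, there is an optimal labeling o whose support is a base, so **1**_o ∈ P. Every marginal gain of f is at most V, and λV ≤ OPT(f). If V = 0, then f vanishes and there is nothing to prove.

Since tν ≤ 2 and tr_u = m_uθ_u ≤ 1, we have tc_{u,i} ≤ 3/λ. Hence every coordinate of ĝ^{(s)} lies in [0,Γ]. By (3), the expectation of ĝ^{(s)} given the earlier rounds is g(q^{(s)}).

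For z ∈ [0,1] we have ln(1+τz) ≥ (1−τ)τz. Together with (1), this gives

$$D(\mathbf 1_o\|q^{(s)})-D(\mathbf 1_o\|q^{(s+1)})\ge\sum_{(u,i)\in o}\ln\Big(1+\frac{\tau\hat g^{(s)}_{u,i}}{\Gamma}\Big)-\frac\tau\Gamma\langle\hat g^{(s)},q^{(s)}\rangle\ge\frac\tau\Gamma\big\langle\hat g^{(s)},(1-\tau)\mathbf 1_o-q^{(s)}\big\rangle.$$

Every coordinate of q^{(1)} is at least 1/(nk), so D(**1**_o ‖ q^{(1)}) ≤ B ln(nk). Summing over s yields

$$\sum_{s=1}^T\big\langle\hat g^{(s)},(1-\tau)\mathbf 1_o-q^{(s)}\big\rangle\le\frac{\Gamma B\ln(nk)}{\tau}.\tag{13}$$

Now multiply (8) by 1−τ. The quantity Λ E f(w_1) − ⟨g(q),q⟩ is nonnegative by (9), so its factor 1−τ may be dropped:

$$(1-\tau)^2f(o)\le\Lambda\,\mathbb Ef(w_1)+\langle g(q),(1-\tau)\mathbf 1_o-q\rangle.\tag{14}$$

Apply (14) to each q^{(s)}, take expectations, and average over s. By (13) and the choice of T,

$$(1-\tau)^2\,\mathrm{OPT}(f)\le\frac\Lambda T\sum_{s=1}^T\mathbb Ef(w^{(s)})+\tau\lambda V.\tag{15}$$

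Since λV ≤ OPT(f), the returned labeling has expected value at least (1−3τ)ρ·OPT(f) ≥ (1−δ)ρ·OPT(f).

Each round uses O(nk) value queries, one decomposition, one projection, and BL exchange proposals in expectation. This gives the complexity bounds. The last statement follows from Lemma 1(a). ∎

For an ε-A-α-WS function H, we run Algorithm 2 on H with λ = α and two changes. We put V = max_{u,i} H(**0**+(u,i))/((1−ε)α), and we clip every observed marginal gain to the interval [0,V].

**Theorem 2:** For every ε-A-α-WS function H and every matroid of rank B, the modified algorithm returns a feasible labeling w with

$$\mathbb EH(w)\ge\big[(1-\delta)\rho(\alpha,k)-6\varepsilon B\big]\,\mathrm{OPT}(H),$$

within the complexity bounds of Theorem 1.

**Proof.** We may assume that the bracket is positive, so ε < 1/6. Let h be as in Definition 2, let o be optimal for h with base support, and define g from h. The marginal gains of h lie in [0,V], and αV ≤ 3·OPT(h). All queries are feasible, so every clipped marginal gain is within 2ε·OPT(h) of the corresponding gain of h.

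Put ξ(t) = Pr[R_t(u) = 0]. Lemma 3 with φ(z) = **1**{z(u) = 0} gives ξ′ = −r_uξ. Therefore

$$\int_\tau^1c_{u,i}\,\xi\,dt\le\frac1\alpha\int_\tau^1(\nu+Nr_u)\,\xi\,dt=-\frac1\alpha\big[N\xi\big]_\tau^1\le\frac1\alpha.$$

So the conditional expectation of each coordinate of ĝ^{(s)} is within 2ε·OPT(h)/α of the same coordinate of g(q^{(s)}).

Inequality (13) still holds because of the clipping. The vector (1−τ)**1**_o − q^{(s)} has ℓ₁-norm at most 2B. Hence (15) holds for h with the additional term 4εB·OPT(h)/α on the right. Since ρ(α,k) ≤ α and 5τ = δ,

$$\frac1T\sum_s\mathbb Eh(w^{(s)})\ge\big[(1-\delta)\rho(\alpha,k)-4\varepsilon B\big]\mathrm{OPT}(h).$$

Passing from h to H multiplies the ratio by at least (1−ε)/(1+ε) ≥ 1−2ε. This costs at most a further 2ε ≤ 2εB. ∎

**Remark 1:** Algorithm 1 never evaluates the objective, so the method also works online. Let f_1,…,f_T be λ-weakly k-submodular functions with values in [0,1], fixed in advance, where T ≥ 2. In round s, play w^{(s)} and then compute ĝ^{(s)} from f_s, with V = 1 and τ = T^{−1/2}. By (13) and (14), the expected total reward is at least ρ(λ,k) times that of the best fixed feasible labeling, minus O(B log(2nk) √T log T).

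## 4 Optimality of the ratio

### 4.1 Query lower bound

We use Chen's construction in the following form. It is contained in Lemma 2.2, Eqs. (8) and (9), and the final estimate of Section 2 in Ref. [6].

**Lemma 6 (Chen [6]):** Let k ≥ 2, 0 < η < 1/8 and γ = k/((2k−1)(1−η)). For every n there are monotone k-submodular functions f_σ, indexed by σ ∈ [k]^G, with f_σ(**0**) = 0 and maximum value 1. There is also a function f_* ≤ γ, independent of σ, such that for every fixed w and uniformly random σ,

$$\Pr[f_\sigma(w)\ne f_*(w)]\le e^{-2\eta^2n}.$$

**Theorem 3:** Fix k ≥ 1, λ ∈ (0,1] and δ > 0. Any randomized algorithm with expected ratio at least ρ(λ,k)+δ on 𝒟(λ) under total size constraints makes 2^{Ω(n)} value queries in the worst case, for infinitely many n.

The same bound therefore holds for λ-weakly k-submodular functions, for ε-A-α-WDR functions with λ = α(1−ε)/(1+ε), and for ε-A-α-WS functions with λ = α.

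**Proof.** We use the standard indistinguishability argument, as in Refs. [5,6]. Suppose that H is drawn from a family in 𝒟(λ) whose members all have optimum M. Suppose also that a fixed function H_* is at most M_* on feasible labelings, and that Pr[H(w) ≠ H_*(w)] ≤ ζ for every fixed w.

Fix the random bits of an algorithm with at most Q queries, and run it against H_*. With probability at least 1−(Q+1)ζ, the function H agrees with H_* on all queries and on the output. In that case the run against H is identical. Averaging shows that on some member of the family the expected ratio is at most

$$M_*/M+(Q+1)\zeta.\tag{16}$$

It remains to give, for each term of ρ, a family in which ζ = 2^{−Ω(n)} and M_*/M is bounded by a number arbitrarily close to that term.

*The term λ/(λ+κ).* For k = 1 this term is 1, so let k ≥ 2. Take B = n and use Lemma 6. Put

$$\psi(v)=\lambda v+(1-\lambda)\max\{v-\gamma,0\},\qquad H=\psi\circ f_\sigma,\qquad H_*=\psi\circ f_*.$$

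The slopes of ψ lie in [λ,1], so H ∈ 𝒟(λ) with h₀ = f_σ. Here M = λγ+1−γ, M_* = λγ, and ζ = e^{−2η²n}. As η → 0 we have 1/γ−1 → κ, and so M_*/M → λ/(λ+κ).

*The term 1−e^{−λ}.* Fix η ∈ (0,1/2). For v ≥ 0 put ω(v) = max{e^{−λv}−η, 0}, and let −β be the right derivative of ω. Both ω and β are nonnegative and nonincreasing, and β ≥ λω. Both vanish for v ≥ v₀ = ln(1/η)/λ. On [0,1]×[0,∞) define

$$\Phi(x,y)=\begin{cases}\omega(0)-\omega(x+y),&x\le\eta,\\[2pt] \omega(0)-(1+\eta-x)\,\omega(\eta+y),&x\ge\eta,\end{cases}$$

$$\Phi_0(x,y)=\Phi(x,y)+(1-\lambda)\big[\eta\,\omega(\eta)-\max\{\eta-x,0\}\,\omega(\eta+y)\big].$$

These functions are Lipschitz and vanish at the origin. Their right partial derivatives are as follows.

| | x < η | x ≥ η |
|---|---|---|
| ∂ₓΦ | β(x+y) | ω(η+y) |
| ∂ᵧΦ | β(x+y) | (1+η−x)β(η+y) |
| ∂ₓΦ₀ | β(x+y)+(1−λ)ω(η+y) | ω(η+y) |
| ∂ᵧΦ₀ | β(x+y)+(1−λ)(η−x)β(η+y) | (1+η−x)β(η+y) |

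The derivatives of Φ₀ are nonnegative and, within each region, nonincreasing in both variables. For x < η we have

$$\beta(x+y)\ge\beta(\eta+y)\ge\lambda\,\omega(\eta+y).\tag{17}$$

By (17), neither derivative of Φ₀ increases when x crosses η. Also by (17), each of the two terms containing 1−λ is at most (1−λ)β(x+y)/λ. Hence λ∇Φ₀ ≤ ∇Φ ≤ ∇Φ₀.

Take rank B and n = ⌈2(v₀+1)/η⌉·B. Let O ⊆ G be a uniformly random set of size B. For a labeling w with support S, put

$$x=\frac{|S\cap O|}{B},\qquad y=\frac{|S\setminus O|}{B},\qquad H(w)=\Phi(x,y),\qquad h_0(w)=\Phi_0(x,y).$$

Each marginal gain is the integral of a partial derivative over an interval of length 1/B. Therefore h₀ is monotone k-submodular and H ∈ 𝒟(λ).

Put H_*(w) = ω(0) − ω(|S|/B). If |S| ≥ (v₀+1)B, then y ≥ v₀ and H(w) = H_*(w) = ω(0). Otherwise E x = |S|/n ≤ η/2, and H(w) = H_*(w) unless x > η. By Hoeffding's inequality for sampling without replacement, we may take ζ = e^{−η²B/2}.

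On feasible labelings, H_* ≤ ω(0)−ω(1) ≤ 1−e^{−λ}. On the other hand, M ≥ Φ(1,0) = 1−η−ηω(η) ≥ 1−2η. Thus M_*/M ≤ (1−e^{−λ})/(1−2η).

Choose the family for the smaller term, with η so small that M_*/M ≤ ρ+δ/2. Then (16) forces Q+1 ≥ δ/(2ζ) = 2^{Ω(n)}.

The functions in 𝒟(λ) are λ-weakly k-submodular, and hence ε-A-λ-WS for every ε. Together with Lemma 1(b), this gives the remaining statements. ∎

### 4.2 Comparison with the greedy ratio

For every finite k we have ρ(λ,k) > λ/(1+λ). The first term of ρ is the minimum exactly when

$$k\le\frac{e^\lambda-1}{e^\lambda-1-\lambda}.$$

The right side is at least 2/λ, because λ/(e^λ−1) ≥ 1−λ/2. Beyond this point, ρ decreases to the greedy ratio as k → ∞. Table 1 evaluates the formulas. Its middle row corresponds to the ε-A-α-WDR model with α = 1 and ε = 0.3, the error level used in the experiments of Ref. [1].

**Table 1  The greedy ratio and the optimal ratio ρ(λ,k)**

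| λ | Greedy [1] | k = 2 | k = 3 | k = 5 | k = 10 |
|---|---|---|---|---|---|
| 1/4 | 0.200 | 0.221 | 0.221 | 0.221 | 0.217 |
| 7/13 | 0.350 | 0.416 | 0.416 | 0.402 | 0.374 |
| 4/5 | 0.444 | 0.551 | 0.545 | 0.500 | 0.471 |

## 5 Conclusions

We have determined the randomized value-oracle approximability of monotone weakly k-submodular maximization with matroid constraints, for every DR ratio and every number of labels. The result settles the ε-A-α-WDR problem for all parameters. It also shows that the error ε and the DR ratio α affect the threshold only through α(1−ε)/(1+ε).

For the ε-A-α-WS problem, our bounds meet only as εB → 0. When εB is large, Theorem 2 gives nothing, while the greedy bound of Ref. [1] remains positive. We also leave open whether ρ(λ,k) can be attained deterministically, and what the threshold is for λ < 1 when each label has its own budget.
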